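# LINEAR MEMORY FOR LATE EVIDENCE: AN EXPONENTIAL DIMENSION LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The forward filter of a $K$-state hidden Markov model is a normalized linear recursion with $K-1$ coordinates. Recent work shows that evidence delayed by up to $D$ steps can be absorbed with $(K-1)(D+1)$ coordinates, by storing the evidence and replaying the filter. We ask whether a linear recursion can do the same without replay. The chain has a positive, invertible transition matrix. On-time and late likelihoods each range over a set with interior, and on-time evidence may be uninformative. The state has unlimited precision, each late packet applies an arbitrary normalized linear map, and the belief is read out as a ratio of polynomials of degree $p$. For total-variation error $\epsilon\le 1/e$ and $p\le n_\epsilon=\min\{D+1,\log(1/\epsilon)\}$, the least dimension satisfies

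$$c\,p\,e^{c\,n_\epsilon/p}\ \le\ N^\star_\epsilon(D,p)\ \le\ C\,p\,e^{C\,n_\epsilon/p},$$

with model-dependent constants. For $p=1$, fixed $D$ and sufficiently small $\epsilon$, it is exactly $K^{D+1}-1$, the dimension of the joint posterior on the whole window. The first lower bound also holds for softmax readouts. For a suitable finite sensor, it holds on average over data drawn from the model and delivered in random order.

## 1 INTRODUCTION

Filtering in order is linear. Each observation multiplies the belief by a matrix, and the result is normalized. Predictive state representations, observable operator models and linear recurrent layers all use updates of this kind.

Late evidence breaks the order of the matrix product. Anonymous (2027) determined the resulting memory cost for positive, invertible chains with bounded, locally rich evidence. With $q=K-1$, an $\epsilon$-accurate code needs $\Theta(q\,n_\epsilon\log(1/\epsilon))$ bits, and an exact continuous state needs $q(D+1)$ coordinates. The optimal code stores recent evidence and reruns the filter to produce each answer. That paper makes no optimality claim for this replay, and presents its recurrent-network experiment only as a diagnostic.

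A natural improvement would be a state of comparable size that is updated and read like the forward filter. We prove that none exists. Take two hidden states and delay twenty. The forward filter has one coordinate, and the replay state has 21. At sufficiently high accuracy, a linear state with a normalized linear readout needs 2,097,151.

> **What is proved here**
>
> **Problem.** Find the least dimension of a real vector on which late packets act by normalized linear maps, and from which a rational function of degree $p$ recovers the terminal belief within $\epsilon$.
>
> **Dimension law.** For positive, invertible chains with locally rich evidence, and $p\le n_\epsilon$, the dimension is $p\,e^{\Theta(n_\epsilon/p)}$ up to constant factors.
>
> **Interpretation.** With a degree-one readout, dimension grows exponentially in the delay and then levels off at a power of $1/\epsilon$. Dimension $O(n_\epsilon)$ requires degree $\Omega(n_\epsilon)$, the order of the degree used by replay.
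>
> **Tightness.** For degree one, fixed delay and sufficiently small error, no coordinate of the joint window posterior can be saved.

Packing arguments do not give these bounds, since one real coordinate can hold any number of bits. Ordinary rank arguments also fall short. A normalized state may compute the forward vector multiplied by any nonzero function of the input, and multiplication by such a function can change rank drastically. We therefore bound the rank needed to approximate a matrix by an entrywise *ratio* of two matrices. We then show that every chain in the class produces such a hard matrix from two chronological batches of packets.

## 2 RELATED WORK

Table 1: **Costs of maintaining a terminal belief.**

| State | Arrival order | Accuracy | Cost |
|---|---|---|---|
| Forward filter | chronological | exact | $q$ coordinates |
| Finite code (Anonymous, 2027) | arbitrary | $\epsilon$ | $\Theta(q\,n_\epsilon\log(1/\epsilon))$ bits |
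| Continuous state (Anonymous, 2027) | arbitrary | exact | $q(D+1)$ coordinates |
| Linear state, degree $p\le n_\epsilon$ (Theorem 1) | arbitrary | $\epsilon$ | order $p\,e^{\Theta(n_\epsilon/p)}$ coordinates |
| Linear state, degree one (Theorem 2) | arbitrary | $\epsilon\le\epsilon_D$ | $K^{D+1}-1$ coordinates |

**Delayed data and linear states.** State augmentation is a classical treatment of delayed observations (Evans & Krishnamurthy, 1999). Zhang et al. (2005) study the storage needed for best linear unbiased updates. Amarilli et al. (2026) study the bit complexity of out-of-order membership in regular languages. Linear representations of hidden Markov models (Jaeger, 2000; Littman et al., 2001) and the linear logit filters of Zhao et al. (2026) read their data in order. We take the arrival protocol and the truncation estimate from Anonymous (2027).

**Reordered matrix products.** Nisan (1991) characterized the width of noncommutative branching programs by matrix rank. Changing the variable order can cost exponentially much (Jansen et al., 2010). Florido-Llinàs et al. (2024) show that matrix product states which stay small under all permutations are essentially product states or short sums of them. These results concern a prescribed polynomial or vector. The closest results that allow a multiplier are those of Forbes et al. (2016), who prove lower bounds for all nonzero polynomial multiples of certain polynomials. Here the multiplier is an arbitrary function and the computation is approximate. The last step of Theorem 2 is the known sparsity bound for multiples of a multilinear polynomial; see their Section 6.4.

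**Sign-rank methods.** Our test matrices are a variant of the pattern matrices of Sherstov (2011). Rescaling before a spectral estimate is the idea of Forster (2002), extended by Razborov & Sherstov (2010). Bun et al. (2019) derive sign-rank bounds from rational approximation. Sign-rank does not detect our hard matrix, because each of its threshold patterns has small sign-rank. Computing an AND by a commutator is due to Barrington (1989), with an arithmetic version by Ben-Or & Cleve (1992). Lemma 3 follows the accessibility arguments of discrete-time control (Jakubczyk & Sontag, 1990).

## 3 LINEAR CORRECTION STATES

Fix $K\ge2$ and a delay $D\ge1$. The chain $X_0,\dots,X_D$ has a positive initial law $\mu$ and an invertible transition matrix $P$ with positive entries.

Evidence is a positive likelihood vector in $\mathbb R^K$. On-time vectors lie in $\mathcal O$ and late vectors lie in $\mathcal V$. Both sets are closed under positive scaling and have nonempty interior, and $\mathbf 1\in\mathcal O$. Every model in Theorem 3 of Anonymous (2027) satisfies these assumptions.

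A *history* is a tuple $\theta\in\mathcal O^{D+1}$. It is followed by packets $(t,g)$, with distinct timestamps $t<D$ and $g\in\mathcal V$, in any order. Let $v_t$ be the late vector received for time $t$, or $\mathbf 1$ if there is none. Define

$$Z_j(\theta)=\sum_{z:\,z_D=j}\mu_{z_0}\prod_{t<D}P_{z_tz_{t+1}}\prod_{t\le D}\theta_{t,z_t},\qquad Z=\sum_jZ_j,\qquad b_j=Z_j/Z .$$

The required output is $b(\theta v)$, where the product $\theta v$ is entrywise.

**Definition 1 (Linear state).** A linear state of dimension $N\ge1$ and degree $p$ has three parts.

1. An arbitrary encoder maps the history to $h\in\mathbb R^N$.
2. Each packet $e$ has a real $(N+1)\times(N+1)$ matrix $M_e$. The updated state $h'$ is defined by $(h',1)\propto M_e(h,1)$.
3. The readout is $\widehat b_j=f_j(h)/\sum_if_i(h)$, for polynomials $f_j$ of degree at most $p$.

All normalizers must be nonzero on reachable states. The state is *$\epsilon$-accurate* if $\mathrm{TV}(\widehat b,b)\le\epsilon$ after every legal sequence of packets. Let $N^\star_\epsilon(D,p)$ be the least dimension of such a state.

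We also consider the *softmax readout* $\widehat b_j\propto\exp(f_j(h)/f_0(h))$, with all degrees at most $p$.

**Accounting.** Only dimension is charged. The matrices and polynomials may depend on $D$, on $\epsilon$, and on the list of timestamps received so far. The matrix $M_e$ may be any function of the current packet, with no continuity or norm bound. The definition includes input-dependent affine recurrences, predictive-state updates, and importance weights on a fixed set of trajectories.

**Lemma 1 (Rank factorization).** *Split a family of inputs into a first part $x$, containing the history and some packets, and a continuation $y$. Suppose each part has a fixed list of timestamps and every pair $(x,y)$ is legal. Let $h(x,y)$ be the final state and $r=\binom{N+p}{p}$. There are vectors $H(x)\in\mathbb R^r$ and scalars $\omega(x,y)\ne0$ such that every polynomial $f$ of degree at most $p$ satisfies*

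$$\omega(x,y)\,f(h(x,y))=\ell_{y,f}(H(x))$$

*for some linear functional $\ell_{y,f}$.*

*Proof.* Let $h(x)$ be the state after $x$, and let $M_y$ be the product of the matrices in $y$. Then $(h(x,y),1)=\gamma M_y(h(x),1)$ for some $\gamma=\gamma(x,y)\neq0$. Homogenizing $f$ to degree $p$ shows that $\gamma^{-p}f(h(x,y))$ is a polynomial of degree at most $p$ in $h(x)$. Its coefficients depend only on $y$ and $f$. Let $H(x)$ list the monomials of degree at most $p$ in $h(x)$. □

## 4 WHEN LINEAR MEMORY SUFFICES

**What the assumptions do.** Positivity gives the forgetting used in the construction. Invertibility and the interior of $\mathcal V$ drive the lower bounds. The interior of $\mathcal O$ is needed only for Theorem 2. Evidence need not be bounded, because coordinates are not quantized.

**Proposition 1 (Segment tables).** *For $0<\epsilon\le1/e$ and $p\ge1$, we have $N^\star_\epsilon(D,p)\le Kp\,e^{Cn_\epsilon/p}$, where $C$ depends only on $P$. Moreover, $N^\star_0(D,1)\le K^{D+1}-1$.*

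*Proof.* Put $\kappa=1-\min P_{ij}/\max P_{ij}\in(0,1)$ and

$$L=\min\{D,\lceil\log(1/\epsilon)/\log(1/\kappa)\rceil\}.$$

Then $L+1=O(n_\epsilon)$. Conditional on any evidence, the chain has kernels $P_{ij}g_j/\sum_lP_{il}g_l$ for positive vectors $g$. Each row dominates $(1-\kappa)g/\sum_lg_l$, so each kernel contracts total variation by $\kappa$. Packets older than $D-L$ affect the posterior law of $X_{D-L}$ but not the later kernels. Ignoring them costs at most $\epsilon$.

Divide $\{D-L,\dots,D\}$ into at most $p$ intervals of length at most $\lceil(L+1)/p\rceil$. For each interval $I$, store the table

$$T_I(z_I)=\prod_{t\in I}\theta_{t,z_t}v_{t,z_t}.$$

The encoder multiplies the first table by the law of $X_{D-L}$ given the earlier on-time evidence. A retained packet acts diagonally on one table. The unnormalized terminal belief is a sum over paths of products containing one entry from each table, so it has degree at most $p$. The tables have at most $pK^{1+(L+1)/p}$ entries in total.

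For the second claim, store the normalized law of $(X_0,\dots,X_D)$. It has $K^{D+1}-1$ free coordinates, Bayes' rule is a normalized linear map, and the terminal marginal is affine. □

With $p=L+1$, this is the cut–suffix state of Anonymous (2027) without quantization. With $p=1$, it is an augmented-state filter.

## 5 WHY THE EXPONENTIAL COST IS UNAVOIDABLE

### 5.1 The dimension–degree law

**Theorem 1 (Dimension law).** *For every model in Section 3, there are $c,C>0$ such that*

$$c\,p\,e^{c\,n_\epsilon/p}\le N^\star_\epsilon(D,p)\le C\,p\,e^{C\,n_\epsilon/p}$$

*for all $D\ge1$, $0<\epsilon\le1/e$ and integers $1\le p\le n_\epsilon$. The lower bound also holds for softmax readouts. It holds even if there is no on-time evidence and the packets arrive in two chronological batches.*

The hard matrix is an exponential of an inner product. For $x\in\{0,1\}^{n\times m}$ and $y\in\{1,\dots,m\}^n$, put

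$$s(x,y)=\sum_{i=1}^nx_{i,y_i}.$$

**Lemma 2 (Ratio rank).** *Let $1<\lambda\le5/4$, $\Lambda=(\lambda+1)/(\lambda-1)$ and $m=\lceil144\Lambda^2\rceil$. Let $U,V$ be real matrices indexed by $(x,y)$, each of rank at most $r$, with no zero entry in $V$. If*

$$\left|U(x,y)/V(x,y)-\lambda^{s(x,y)}\right|\le(9\Lambda)^{-n}\quad\text{for all }x,y,$$

*then $r^4\ge2^n/3$.*

*Proof idea for Theorem 1.* A block of late packets can realize every matrix near one positive matrix $Q$. Interleaving blocks from two batches then realizes commutators. We use them to multiply the component transverse to the Perron direction of $Q$ by $\lambda$ exactly when both batches carry a one. After $O(n)$ timestamps, the terminal belief encodes $\lambda^{s(x,y)}$ at scale $e^{-O(n)}$. Lemmas 1 and 2 force $\binom{N+p}{p}$ to be exponential in $n$. Appendices A–C give the full proof.

### 5.2 The exact dimension at high accuracy

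**Theorem 2 (Optimality of the joint posterior).** *For every model in Section 3 and every $D\ge1$, there is $\epsilon_D>0$ with the following property. If $0\le\epsilon\le\epsilon_D$, every $\epsilon$-accurate linear state with the rational readout of Definition 1 satisfies $\binom{N+p}{p}\ge K^{D+1}$. In particular,*

$$N^\star_\epsilon(D,1)=K^{D+1}-1 .$$

*Proof idea.* Rescaling prevents the denominator from collapsing as $\epsilon\to0$. In the limit, the encoder can be replaced by a polynomial one. Its coordinates span a space containing a multiple of $Z(\theta v)$ for every $v$. Sending $v$ to infinity turns this into a space spanned by monomials, and every nonzero multiple of $Z$ has at least $K^{D+1}$ monomials. Appendix D gives the full proof.

### 5.3 Beyond the worst case

**Corollary 1 (Typical data).** *For every positive, invertible $P$ and positive $\mu$, there are a positive finite-alphabet sensor and $c>0$ with the following property. Suppose there is no on-time evidence. Each time $t<D$ emits one symbol from the model, and the packets arrive in an independent, uniformly random order. Let $0<\epsilon\le1/e$ and $p\le n_\epsilon$.*

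*Any linear state with expected final error at most $\epsilon$ has $N\ge c\,p\,e^{c\,n_\epsilon/p}$. This includes softmax readouts, and states drawn at random independently of the input. For the same sensor, $O(n_\epsilon)$ bits suffice for worst-case error $\epsilon$.*

For this sensor and a degree-one readout, real-valued coordinates save at most a fixed power over a one-hot encoding of the finite code.

**Takeaway and scope.** The small state of Anonymous (2027) depends on its high-degree decoder. Within the class of linear states, degree and dimension trade off as in Theorem 1.

The constants $c$ and $C$ are not matched, the value of $c$ from the proof is small, and $\epsilon_D$ is not explicit. Corollary 1 constructs one finite sensor and does not cover every finite late alphabet. The bounds concern the belief rather than only its most likely state. They do not apply to updates that are nonlinear in the state, such as adaptive resampling.

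## REFERENCES

A. Amarilli, S. Labbe, and C. Paperman. Out-of-order membership in regular languages. arXiv:2602.13100, 2026.

Anonymous. Memory for late evidence: A delay–resolution phase law. Submitted to ICLR 2027.

D. A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *J. Comput. Syst. Sci.*, 38(1):150–164, 1989.

M. Ben-Or and R. Cleve. Computing algebraic formulas using a constant number of registers. *SIAM J. Comput.*, 21(1):54–58, 1992.

M. Bun, N. S. Mande, and J. Thaler. Sign-rank can increase under intersection. arXiv:1903.00544, 2019.

J. S. Evans and V. Krishnamurthy. Hidden Markov model state estimation with randomly delayed observations. *IEEE Trans. Signal Process.*, 47(8):2157–2166, 1999.

M. Florido-Llinàs, Á. M. Alhambra, R. Trivedi, N. Schuch, D. Pérez-García, and J. I. Cirac. The product structure of MPS-under-permutations. arXiv:2410.19541, 2024.

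M. A. Forbes, A. Shpilka, I. Tzameret, and A. Wigderson. Proof complexity lower bounds from algebraic circuit complexity. arXiv:1606.05050, 2016.

J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.*, 65(4):612–625, 2002.

H. Jaeger. Observable operator models for discrete stochastic time series. *Neural Computation*, 12(6):1371–1398, 2000.

B. Jakubczyk and E. D. Sontag. Controllability of nonlinear discrete-time systems: A Lie-algebraic approach. *SIAM J. Control Optim.*, 28(1):1–33, 1990.

M. Jansen, Y. Qiao, and J. Sarma. Deterministic black-box identity testing π-ordered algebraic branching programs. arXiv:1002.1496, 2010.

M. L. Littman, R. S. Sutton, and S. Singh. Predictive representations of state. In *NIPS 14*, 2001.

N. Nisan. Lower bounds for non-commutative computation. In *STOC*, 1991.

A. A. Razborov and A. A. Sherstov. The sign-rank of AC⁰. *SIAM J. Comput.*, 39(5):1833–1855, 2010.

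A. A. Sherstov. The pattern matrix method. *SIAM J. Comput.*, 40(6):1969–2000, 2011.

R. Sinkhorn. Diagonal equivalence to matrices with prescribed row and column sums. *Amer. Math. Monthly*, 74(4):402–405, 1967.

K. Zhang, X. R. Li, and Y. Zhu. Optimal update with out-of-sequence measurements. *IEEE Trans. Signal Process.*, 53(6):1992–2004, 2005.

Y. Zhao, O. Eberhard, M. Khammassi, A. H. Sayed, and M. Muehlebach. Why linear recurrent memory works in partially observable reinforcement learning. arXiv:2605.31261, 2026.

## APPENDIX OVERVIEW

Appendix A proves the ratio-rank lemma. Appendix B builds commutators from late packets. Appendix C combines them to prove Theorem 1 and Corollary 1. Appendix D proves Theorem 2, using only Lemma 1 and the balancing step of Appendix A.

## A RATIOS OF LOW-RANK MATRICES

In this appendix, products and quotients of matrices are entrywise. The symbol $\mathbb E$ averages over entries. The norm $\|\cdot\|$ is the operator norm between the $L^2$ spaces of the uniform probability measures on columns and rows. If $W$ is real and has rank at most $R$, the singular value decomposition gives

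$$|\mathbb E[W\Psi]|\le R\,\|W\|\,\|\Psi\|,\qquad \mathbb E[W^2]\le R\,\|W\|^2. \tag{1}$$

**Balancing.** Sinkhorn (1967) proved that a rectangular matrix with positive entries can be rescaled, by positive row and column factors, so that every row and column has average one.

Suppose $V$ has rank at most $r$ and no zero entry. We may rescale $V$ so that $W=V^2$ has unit row and column averages. The rank of $W$ is at most $r^2$, and Schur's test gives $\|W\|\le1$. More generally, $|W'|\le\beta W$ entrywise implies $\|W'\|\le\beta$.

**Proof of Lemma 2.** Balance $V$ and apply the same factors to $U$. Put $W=V^2$, $W'=UV$ and $\delta=(9\Lambda)^{-n}$. Both $W$ and $W'$ have rank at most $r^2$, and

$$\mathbb EW=1,\qquad\|W\|\le1,\qquad\|W'\|\le2\lambda^n,\qquad|W-\lambda^{-s}W'|\le\delta W. \tag{2}$$

*Test matrices.* For complex $\beta_0,\beta_1$, the matrix $\beta_0^{\,n-s}\beta_1^{\,s}$ is the $n$th tensor power of

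$$\psi(\xi,j)=\frac{\beta_0+\beta_1}2+\frac{\beta_0-\beta_1}2(-1)^{\xi_j},\qquad \xi\in\{0,1\}^m,\quad 1\le j\le m.$$

This kernel maps a function $f$ to

$$\frac{\beta_0+\beta_1}2\,\mathbb Ef+\frac{\beta_0-\beta_1}{2m}\sum_jf(j)(-1)^{\xi_j}.$$

The characters $1,(-1)^{\xi_1},\dots,(-1)^{\xi_m}$ are orthonormal. Hence

$$\|\beta_0^{\,n-s}\beta_1^{\,s}\|\le\left(\frac{|\beta_0+\beta_1|^2}4+\frac{|\beta_0-\beta_1|^2}{4m}\right)^{n/2}. \tag{3}$$

Consider the polynomial

$$\zeta(u)=\mathbb E\big[W(1+u)^{n-s}(1-u)^s\big],\qquad\zeta(0)=1.$$

We bound it on two circles centered at $-\Lambda$.

*Outer circle.* If $|u+\Lambda|=4\Lambda$, then $|u|\le5\Lambda$. By (1) and (3),

$$|\zeta(u)|\le r^2(1+25/144)^{n/2}\le r^2(5/4)^{n/2}.$$

*Inner circle.* If $|u+\Lambda|=\Lambda/4$, then $1+|u|\le3\Lambda$. By (2), replacing $W$ with $\lambda^{-s}W'$ changes $\zeta(u)$ by at most $\delta(3\Lambda)^n=3^{-n}$.

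The matrix $W'$ is now tested with $\beta_0=1+u$ and $\beta_1=(1-u)/\lambda$. These satisfy

$$\frac{|\beta_0+\beta_1|}2=\frac{|u+\Lambda|}{\Lambda+1}\le\frac14,\qquad\frac{|\beta_0-\beta_1|}2\le3\Lambda.$$

The bracket in (3) is therefore at most $1/16+1/16$, and

$$|\zeta(u)|\le2r^2\lambda^n8^{-n/2}+3^{-n}\le3r^2\lambda^n8^{-n/2}.$$

*Three circles.* The origin lies on the circle of radius $\Lambda$, which is the geometric mean of the two radii. Hadamard's three-circles theorem gives

$$1=|\zeta(0)|^2\le3r^4\,(5\lambda^2/32)^{n/2}\le3r^4\,2^{-n}.\qquad\square$$

## B COMMUTATORS FROM LATE PACKETS

Beliefs are row vectors. A timestamp with likelihood $g$ acts by $S_g=\operatorname{diag}(g)P$.

**Lemma 3 (Block control).** *There are an integer $k$ and a positive, invertible matrix $Q$ with Perron eigenvalue one such that every real matrix sufficiently close to $Q$ equals $S_{g_1}\cdots S_{g_k}$ for some $g_1,\dots,g_k\in\mathcal V$.*

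*Proof.* For a tuple $\mathbf g$ of vectors in the interior of $\mathcal V$, write

$$\Phi(\mathbf g)=S_{g_1}\cdots S_{g_k},\qquad \mathcal T(\mathbf g)=\Phi(\mathbf g)^{-1}\operatorname{Im}d\Phi(\mathbf g).$$

Let $\mathfrak d$ be the space of diagonal matrices. The product rule gives

$$\mathcal T(\mathbf g,g)=S_g^{-1}\big(\mathcal T(\mathbf g)+\mathfrak d\big)S_g .$$

Choose $\mathbf g$, among tuples of all lengths, to maximize $\dim\mathcal T(\mathbf g)$. Then $\mathfrak d\subset\mathcal T(\mathbf g)$, and every extension of $\mathbf g$ is also a maximizer. By induction, every tuple $\mathbf g'$ satisfies

$$\mathfrak d\subset\mathcal T(\mathbf g,\mathbf g')=\Phi(\mathbf g')^{-1}\mathcal T(\mathbf g)\Phi(\mathbf g').$$

Thus $\mathcal T(\mathbf g)$ contains the span $\mathfrak a$ of all the spaces $\Phi(\mathbf g')\,\mathfrak d\,\Phi(\mathbf g')^{-1}$, including $\mathfrak d$ itself.

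Conjugation by any $S_g$, with $g$ interior, maps $\mathfrak a$ into itself and hence onto itself. So $\mathfrak a$ is invariant under conjugation by $S_{g'}S_g^{-1}=\operatorname{diag}(g'/g)$. These matrices fill a neighborhood of $I$ in $\mathfrak d$. Differentiating gives $[\mathfrak d,\mathfrak a]\subset\mathfrak a$.

The off-diagonal matrix units $E_{ij}$ are joint eigenvectors of these commutators, with distinct nonzero joint eigenvalues. Hence $E_{ij}\in\mathfrak a$ whenever some member of $\mathfrak a$ has a nonzero $(i,j)$ entry. The matrix $S_gE_{ll}S_g^{-1}\in\mathfrak a$ has $(i,j)$ entry $g_iP_{il}(P^{-1})_{lj}/g_j$. This is nonzero for some $l$, since $P$ is positive and $P^{-1}$ has no zero column.

Therefore $\mathfrak a$ contains every matrix, and $\Phi$ is a submersion at $\mathbf g$. Rescale $g_1$ to make the Perron eigenvalue one, and put $Q=\Phi(\mathbf g)$. □

Call $k$ consecutive timestamps a *block*. Let $\Pi=w\pi$ be the Perron projection of $Q$, where $\pi$ is a positive probability row vector, $w$ is a positive column vector, and $\pi w=1$. Define

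$$G=\lambda^{-q/K}\big(\Pi+\lambda(I-\Pi)\big).$$

This matrix has determinant one and commutes with $Q$.

**Lemma 4 (AND cell).** *For some $\lambda\in(1,5/4]$, eight consecutive blocks can be filled with vectors from $\mathcal V$ so that their product is $G^{aa'}Q^8$. The odd blocks depend only on a bit $a$, and the even blocks only on a bit $a'$.*

*Proof.* Let $R_1,\dots,R_8$ be sufficiently close to $I$. By Lemma 3, block $i$ can realize $Q^{1-i}R_iQ^i$. The eight blocks then multiply to $R_1\cdots R_8Q^8$.

Fix a diagonal matrix $B_1$ with distinct entries, and $B_2=I+\tau\mathbf 1\mathbf 1^\top$ with $\tau\ne0$. Take both close enough to $I$ that they and their inverses may serve as any $R_i$. Consider the map

$$(A_1,A_2)\mapsto A_1B_1A_1^{-1}B_1^{-1}\,A_2B_2A_2^{-1}B_2^{-1}\in SL_K(\mathbb R).$$

Its derivative at $(I,I)$ sends $(Y_1,Y_2)$ to $\sum_l(Y_l-B_lY_lB_l^{-1})$. A matrix orthogonal to this image under the trace form commutes with $B_1$ and $B_2$, so it is scalar. The image therefore consists of all traceless matrices, and the map is a submersion at $(I,I)$.

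For $\lambda$ close to one, the map takes the value $G$ at some pair $(A_1,A_2)$ as close to $(I,I)$ as required. Use

$$(R_1,\dots,R_8)=(A_1^a,B_1^{a'},A_1^{-a},B_1^{-a'},A_2^a,B_2^{a'},A_2^{-a},B_2^{-a'}).$$

The product is $G$ if $a=a'=1$, and $I$ otherwise. □

## C FROM COMMUTATORS TO THE DIMENSION LAW

**Proposition 2 (Two-batch family).** *There are a finite set $\mathcal V_0\subset\mathcal V$ and a constant $C_1$ with the following property. For each integer $1\le n\le D/C_1$, there are $L\le C_1n$ and disjoint sets $I_1,I_2\subset\{D-L,\dots,D-1\}$ such that the following holds.*

*Let all on-time vectors be $\mathbf 1$. Fix any packets, or none, for times before $D-L$. Fix any arrival order in which all of $I_1$ precedes all of $I_2$. Suppose a linear state, with either readout, has final error at most $e^{-C_1n}$ for every assignment of vectors in $\mathcal V_0$ to times $D-L,\dots,D-1$. Then*

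$$\binom{N+p}{p}\ge(2^n/3)^{1/4}.$$

*Proof.* Take $\lambda$ from Lemma 4, and $\Lambda,m$ from Lemma 2. Fill consecutive timestamps with one marker, then $nm$ cells, then $Jn$ blocks realizing $Q$. The constant integer $J$ is chosen below. Put $M=(8m+J)n$, so that $L=1+kM$.

Cell $(i,j)$ uses the bits $a=x_{ij}$ and $a'=\mathbb 1\{y_i=j\}$. Let $I_1$ and $I_2$ be the timestamps in the odd and even blocks of the cells. Since $G$ commutes with $Q$, the product after the marker is $G^{s(x,y)}Q^M$. Only finitely many likelihood vectors are used, and they do not depend on $n$. Together with the two marker values below, they form $\mathcal V_0$.

*The marker.* Let $\alpha$ be the law of $X_{D-L}$ given the older evidence. It equals $\mu$ or has all entries at least $\min P_{ij}$. It therefore lies in a fixed compact set of positive vectors.

Fix nonproportional $g',g''\in\mathcal V$. The vectors $\alpha S_{g'}$ and $\alpha S_{g''}$ are not proportional, so they are not both multiples of $\pi$. By compactness, one of them, say $\alpha'$, has $\|\alpha'(I-\Pi)\|$ at least a fixed positive constant. Use the corresponding marker.

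*The terminal belief.* We obtain exactly

$$b=\frac{\pi+\lambda^s\eta}{1+\lambda^s\eta\mathbf 1},\qquad\eta=\frac{\alpha'(I-\Pi)Q^M}{\alpha'w}. \tag{4}$$

The vector $\eta$ does not depend on $(x,y)$, and $\eta w=0$. Invertibility and the Perron–Frobenius theorem give

$$c_2\|Q^{-1}\|^{-M}\le\|\eta\|\le C_2\vartheta^M, \tag{5}$$

where $\vartheta<1$ and the constants are independent of $n$, $J$ and the older evidence.

*Recovering the hard matrix.* For the rational readout, put $\phi(b)=(b_j)_{j\le q}$. For the softmax readout, put $\phi(b)=(\log(b_j/b_K))_{j\le q}$. In both cases, the coordinates of $\phi(\widehat b)$ are ratios of polynomials of degree at most $p$ in the state, with a common denominator.

On the hyperplane $\{u:uw=0\}$, the map

$$\chi(u)=\phi\big((\pi+u)/(1+u\mathbf 1)\big)$$

is smooth near zero. Its derivative at zero is injective, because $u-(u\mathbf 1)\pi$ vanishes only on multiples of $\pi$. Thus $\xi=d\chi(0)\eta$ has norm at least a constant times $\|\eta\|$.

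Suppose that $\lambda^n\|\eta\|$ and the error $\epsilon'$ are below a small fixed constant. Taylor's theorem and (4) give

$$\left|\frac{\langle\phi(\widehat b)-\phi(\pi),\xi\rangle}{\|\xi\|^2}-\lambda^s\right|\le C_3\left(\lambda^{2n}\|\eta\|+\frac{\epsilon'}{\|\eta\|}\right), \tag{6}$$

with $C_3$ independent of $n$, $J$ and the older evidence.

Use the upper bound in (5) to choose $J$ so that, for all $n\ge1$, the quantity $\lambda^n\|\eta\|$ is small enough and the first term in (6) is at most $(9\Lambda)^{-n}/2$. Then use the lower bound in (5) to choose $C_1$ so that $\epsilon'=e^{-C_1n}$ is small enough and the second term is also at most $(9\Lambda)^{-n}/2$. Enlarge $C_1$ so that $L\le C_1n$.

Split the arrival sequence after the last packet of $I_1$. The first part depends only on $x$, and the continuation only on $y$. By Lemma 1, the quotient on the left of (6) equals $U/V$ for matrices of rank at most $\binom{N+p}{p}$, with no zero entry in $V$. Lemma 2 completes the proof. □

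**Proof of Theorem 1.** Proposition 1 gives the upper bound.

For the lower bound, take $n=\lfloor n_\epsilon/(2C_1)\rfloor$. Then $C_1n\le D$ and $\epsilon\le e^{-C_1n}$. If $n\ge1$, apply Proposition 2 with no older packets. Deliver $I_1$ chronologically, and then the remaining timestamps chronologically. When $n_\epsilon$ is bounded, use $\binom{N+p}{p}\ge2$. Together these give a constant $c_0>0$ with

$$\log\binom{N+p}{p}\ge c_0n_\epsilon. \tag{7}$$

Put $t=N/p$ and $\Gamma(t)=(1+t)\log(1+t)-t\log t$. The entropy bound for binomial coefficients gives

$$\Gamma(t)\ge c_0n_\epsilon/p\ge c_0.$$

Since $\Gamma(t)\to0$ as $t\to0$, we have $t\ge t_0$ for a constant $t_0>0$. Also $\Gamma(t)\le1+\log(1+t)$. Therefore

$$\frac Np\ge\frac{t_0}{1+t_0}(1+t)\ge\frac{t_0}{e(1+t_0)}\,e^{c_0n_\epsilon/p}.\qquad\square$$

**Proof of Corollary 1.** Apply Proposition 2 with $\mathcal V$ equal to the set of all positive vectors. Scale the members of $\mathcal V_0$ so that their sum is entrywise below one. Use them as the likelihoods of distinct symbols, and add one symbol carrying the remaining probability. Let $\beta>0$ be the smallest emission probability.

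Suppose $\binom{N+p}{p}<(2^n/3)^{1/4}$, where $1\le n\le D/C_1$. The set $I_1$ precedes $I_2$ with probability at least $2^{-L}$. Condition on such an order, on the random choice of state, and on the older symbols. By Proposition 2, some assignment to the last $L$ past timestamps causes error greater than $e^{-C_1n}$. This assignment has conditional probability at least $\beta^L$.

The expected error therefore exceeds $(\beta/2)^Le^{-C_1n}\ge e^{-C_4n}$, for a constant $C_4\ge C_1$. Taking $n=\lfloor n_\epsilon/(2C_4)\rfloor$ gives (7), and the lower bound follows as above.

For the finite code, store the received symbols of the last $O(n_\epsilon)$ timestamps and use the truncation estimate in Proposition 1. □

## D THE EXACT DIMENSION

We prove Theorem 2. Fix $D$ and put $r=K^{D+1}-1$. Suppose that, along a sequence $\epsilon\to0$, there are $\epsilon$-accurate states with $\binom{N+p}{p}\le r$. We derive a contradiction.

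**Generic inputs.** Let $\mathrm{Pol}_d$ be the space of real polynomials of degree at most $d$ in the $K(D+1)$ variables $\theta$. Put

$$\Delta=r(D+1),\qquad\Delta'=(D+1)\dim\mathrm{Pol}_\Delta,\qquad M=\dim\mathrm{Pol}_{\Delta'},\qquad S=2r^2M.$$

Choose sets $\mathcal A\subset\mathcal O^{D+1}$ and $\mathcal B\subset\mathcal V^D$, each with $S$ points, such that no nonzero polynomial of degree at most $\Delta'$ vanishes on $M$ points of either set. Generic points in the interiors have this property.

**An exact limit.** Follow the history $\theta\in\mathcal A$ by the packets of $v\in\mathcal B$ in chronological order. Lemma 1 gives $S\times S$ matrices $U_1,\dots,U_K$ with

$$\operatorname{rank}[U_1\ \cdots\ U_K]\le r,\qquad |U_j/V-b_j(\theta v)|\le\epsilon,$$

where $V=\sum_jU_j$ has no zero entry.

Balance $V$ as in Appendix A, and apply the same factors to every $U_j$. The entrywise square $W=V^2$ satisfies $\mathbb EW=1$ and, by (1), $\mathbb E[W^2]\le r^2$. All entries are now bounded independently of $\epsilon$, so we may pass to a convergent subsequence.

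The limit retains the rank and moment bounds and satisfies $U_j=b_jV$. By Cauchy–Schwarz, its matrix $V$ has at least $S^2/r^2=2MS$ nonzero entries. Factor the limit as

$$U_j(\theta,v)=\ell_{v,j}(H(\theta)),\qquad H(\theta)\in\mathbb R^r.$$

**A polynomial encoder.** Consider the linear system

$$Z_i(\theta v)\,\ell_{v,j}(Y)=Z_j(\theta v)\,\ell_{v,i}(Y)\qquad(v\in\mathcal B,\ 1\le i,j\le K) \tag{8}$$

in an unknown $Y\in\mathbb R(\theta)^r$. Its coefficients are polynomials of degree at most $D+1$. Let $\rho$ be its rank, and let $\mathfrak m$ be a nonzero $\rho\times\rho$ minor, with $\mathfrak m=1$ if $\rho=0$.

Cramer's rule gives $r-\rho$ solutions with entries in $\mathrm{Pol}_\Delta$. At any point where $\mathfrak m\ne0$, their values form a basis for the real solutions of the specialized system.

Fewer than $M$ points of $\mathcal A$ are zeros of $\mathfrak m$. The other rows of $V$ thus contain at least $MS$ nonzero entries. One of these rows, indexed by $\theta^*$, has nonzero entries on a set $\mathcal B'$ of at least $M$ columns.

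The vector $H(\theta^*)$ solves (8) at $\theta^*$. Hence (8) has a solution $Y\in(\mathrm{Pol}_\Delta)^r$ with $Y(\theta^*)=H(\theta^*)$. Let $\mathcal L$ be the real span of its entries, so $\dim\mathcal L\le r$.

**Multiples of the partition function.** The polynomials $Z_1,\dots,Z_K$ have no common nonconstant factor. To see this, use the forward recursion

$$Z^{(0)}_j=\mu_j\theta_{0,j},\qquad Z^{(t)}_j=\theta_{t,j}\sum_iZ^{(t-1)}_iP_{ij}.$$

An irreducible common factor at step $t$ cannot be a variable $\theta_{t,j}$, since that variable occurs in only one component. It therefore divides every sum on the right. By invertibility of $P$, it divides every $Z_i^{(t-1)}$. At step zero there is no common factor. Rescaling the variables by a positive $v$ preserves this conclusion.

For $v\in\mathcal B'$, the polynomial vector $(\ell_{v,j}(Y))_j$ is nonzero at $\theta^*$. By (8), it is proportional to $(Z_j(\theta v))_j$ over $\mathbb R(\theta)$. Since the latter has no common factor, there is a nonzero $F_v\in\mathrm{Pol}_\Delta$ with

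$$F_v(\theta)\,Z_j(\theta v)=\ell_{v,j}(Y)\in\mathcal L\quad\text{for every }j.$$

Take linear combinations over $j$, with arbitrary coefficients $v_D\in\mathbb R^K$. Writing $\bar v=(v,v_D)$, we find that the linear map

$$\mathrm{Pol}_\Delta\to\mathrm{Pol}_{\Delta+D+1}/\mathcal L,\qquad F\mapsto F(\theta)\,Z(\theta\bar v),$$

is not injective. Its minors of order $\dim\mathrm{Pol}_\Delta$ are polynomials of degree at most $\Delta'$ in $\bar v$. For each fixed $v_D$ they vanish on $\mathcal B'$, so they vanish identically. Consequently, for *every* positive $\bar v$, the space $\mathcal L$ contains a nonzero multiple of $Z(\theta\bar v)$.

**Degeneration to monomials.** Give the variables real weights $\nu$ under which all monomials of degree at most $\Delta$ have distinct weights. For $\tau>1$, let

$$\mathcal L_\tau=\{f(\tau^\nu\theta):f\in\mathcal L\}.$$

Taking $\bar v=\tau^{-\nu}$ shows that $\mathcal L_\tau$ contains $F_\tau Z$ for some $F_\tau\in\mathrm{Pol}_\Delta$ of unit norm.

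Choose a basis of $\mathcal L$ whose heaviest monomials are distinct. As $\tau\to\infty$, the space $\mathcal L_\tau$ converges to the span of those monomials. Any limit point $F$ of $F_\tau$ is nonzero, and $FZ$ lies in this span. Thus $FZ$ has at most $r$ monomials.

**Counting monomials.** Every path $z\in\{1,\dots,K\}^{D+1}$ contributes the monomial $\theta^z=\prod_t\theta_{t,z_t}$ to $Z$, with a positive coefficient. For each $z$, choose generic weights that make $\theta_{t,z_t}$ the heaviest variable at every time $t$. Let $\mathfrak u_z$ be the heaviest monomial of $F$ under these weights.

Then $\mathfrak u_z\theta^z$ is the heaviest monomial of $FZ$ and occurs with nonzero coefficient. Under the same weights, it is strictly heavier than $\mathfrak u_{z'}\theta^{z'}$ for every $z'\ne z$. These $K^{D+1}$ monomials are therefore distinct, contradicting $r=K^{D+1}-1$.

This proves $\binom{N+p}{p}\ge K^{D+1}$ for all sufficiently small $\epsilon$, including $\epsilon=0$. For $p=1$ it gives $N\ge K^{D+1}-1$, which Proposition 1 attains. □
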